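\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\unif}{\mathsf{u}}
\newcommand{\bproof}{\noindent{Proof.}\quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}

\begin{document}

\title{A universal singular control problem for stochastic Volterra integral equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We ask which processes can be optimal singular controls of the equation
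\[
X(t)=\phi(t)+\int_0^t\sigma(t,s)dB(s)-\int_{[0,t)}\gamma(t,s)d\xi(s)
\]
when $\phi,\sigma,\gamma$ are deterministic and smooth. The performance functional is that of a harvesting problem with a linear density dependent price and a quadratic terminal reward,
\[
J(\xi)=\E\Big[-\int_{[0,T)}X(t)d\xi(t)-\tfrac12X(T)^2\Big].
\]

\noindent For each $T>1$ we construct \emph{one} pair of $C^\infty$ kernels $\sigma,\gamma$, arbitrarily close to $1$, which is universal. Every continuous, adapted, nondecreasing, square integrable process starting from $0$ coincides on $[0,1]$ with the unique optimal control for some smooth deterministic $\phi$. The martingale part of the adjoint process on $[0,1]$ can be prescribed at the same time, so the adjoint at time $1$ ranges over all of $L^2(\F_1)$. Thus smooth coefficients give neither Malliavin regularity nor a local time structure to the processes in the necessary maximum principle.

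\medskip\noindent The result is sharp in two ways. For $T>1$, universal kernels exist in a Denjoy--Carleman class if and only if the class is not quasi-analytic. For $T=1$ there are no universal $C^1$ kernels.
\end{abstract}

\paragraph{MSC(2020):} 93E20, 60H20, 60H07, 49N45, 26E10.

\paragraph{Keywords:} Singular control; stochastic Volterra integral equation; adjoint process; Hida--Malliavin calculus; inverse optimal control; quasi-analytic class.

\section{Introduction}

We start from a harvesting model. Let the density of a stock, measured from a reference level, be given by the stochastic Volterra integral equation (SVIE)
\begin{equation}\label{state}
X(t)=\phi(t)+\int_0^t\sigma(t,s)dB(s)-\int_{[0,t)}\gamma(t,s)d\xi(s),\qquad t\in[0,T].
\end{equation}
Here $B$ is a Brownian motion with augmented filtration $\mathbb F=\{\F_t\}$, and $\xi(t)$ is the amount harvested before time $t$. The unit price $-X(t)$ falls when the stock is plentiful, and what is left at time $T$ is valued by the area under the price curve. The expected income is then
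\begin{equation}\label{perf}
J(\xi)=\E\Big[-\int_{[0,T)}X(t)d\xi(t)-\tfrac12X(T)^2\Big].
\end{equation}
If $\sigma=\gamma=1$ and $\phi=0$, all continuous strategies earn the same. We ask which strategies can be singled out by a small amount of deterministic memory.

Maximum principles for SVIEs with regular controls were obtained by Yong \cite{Y} and by Agram and \O ksendal \cite{AO}. Agram, Labed, \O ksendal and Yakhlef \cite{ALOY} treat singular controls and density dependent prices. Their adjoint process solves a backward equation with singular drift. It need not lie in the domain $\mathbb D_{1,2}$ of the Malliavin derivative, so they use the Hida--Malliavin derivative of \cite{AaOPU}, which is defined on all of $L^2(P)$. They also note that the optimal control is sometimes the local time of the state at a threshold curve.

The coefficients in \cite{ALOY} may be random, and it is easy to obtain an irregular adjoint from irregular random data. For smooth deterministic data one might expect a stronger conclusion, such as some fractional Malliavin smoothness of the adjoint or some restriction on the harvesting times. Information of this kind would be useful: Malliavin regularity is assumed, for instance, in the pointwise second order conditions of \cite{FZZ}.

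We show that there is no such conclusion. For any $T>1$ there is a fixed pair of smooth kernels for which, as the deterministic curve $\phi$ varies, the unique optimal control and its adjoint run through \emph{exactly} the following pairs on $[0,1]$:
\[
\widehat\xi=A,\qquad \widehat p=A+N.
\]
Here $A$ is any continuous, adapted, nondecreasing, square integrable process with $A(0)=0$, and $N$ is any square integrable martingale (Theorem \ref{suff}). So on $[0,1]$ the only restrictions are continuity and the adjoint equation itself. If a jump is paid at its average price, as in Zhu \cite{Z}, continuity is no longer a restriction either.

The kernels may be taken in any Gevrey class of order greater than $1$, and more generally in any Denjoy--Carleman class that is not quasi-analytic. They cannot be taken in a quasi-analytic class. The final period $(1,T)$, on which the control is not prescribed, may be arbitrarily short, but it cannot be removed (Theorem \ref{nec}).

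The model has the form studied in \cite{ALOY}, with $b=f_0=0$, $h=-\gamma$, $f_1(t,x)=-x$ and $g(x)=-x^2/2$. The derivative $g'$ is unbounded, which is outside the standing assumptions there, but the variational inequalities of that paper still hold (Remark \ref{vi}). The Hamiltonian is not jointly concave in $(x,\xi)$, and we prove optimality directly. Our kernels are built for the purpose, and we make no claim about convolution kernels. For state dependent prices without memory, see Alvarez \cite{Al} and Alvarez, Lungu and \O ksendal \cite{ALO}.

The closest earlier results that we know are deterministic. Sussmann \cite{S} observed that any bounded measurable control is optimal for some $C^\infty$ system, and proved a regularity theorem for analytic systems. In finite dimensions, continuous maps can be realised by parametric convex programs \cite{BDN}, and continuous piecewise affine maps by parametric linear programs \cite{HGL}. In these results the problem is built from the target. Here the problem is linear-quadratic, its kernels are fixed in advance, and the target is an arbitrary adapted functional of a Brownian path. On the stochastic side, Geiss and Zhou \cite{GZ} show that Malliavin differentiability can fail for a diffusion, using a coefficient that is only H\"older continuous. Our construction borrows two classical devices: the description of a minimum by a complementarity condition (see \cite{CPS}), and the coding of a closed set by the basic open sets that it misses (see \cite{K}).

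Section 2 collects what we need about Denjoy--Carleman classes. Section 3 proves a sufficient condition for universality and then shows that it is necessary. Section 4 draws the consequences for the maximum principle and gives examples in which, moreover, all maximising sequences converge. A result on positive semidefinite kernels is proved in the Appendix.

\section{Denjoy--Carleman classes}

Throughout, $M=(M_n)_{n\ge0}$ is a positive sequence with $M_0=1$ and $M_n^2\le M_{n-1}M_{n+1}$.

\begin{definition}
A function $f\in C^\infty[0,T]$, or a kernel $\gamma\in C^\infty([0,T]^2)$, is \emph{of class $M$} if there are $C,r>0$ such that, for all $m,n\geq0$,
\[
|f^{(n)}|\le Cr^nM_n,\qquad\text{respectively}\qquad|\partial_t^m\partial_s^n\gamma|\le Cr^{m+n}M_mM_n.
\]
We write $\|f\|_M$ and $\|\gamma\|_M$ for the least $C\in[0,\infty]$ that works with $r=1$. The sequence $M$ is \emph{quasi-analytic} if $\sum_{n\ge1}M_{n-1}/M_n=\infty$.
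\end{definition}

The real analytic class $M_n=n!$ is quasi-analytic. The Gevrey classes $M_n=(n!)^a$, $a>1$, are not. Let $\mathcal E$ be the Banach space of functions with $\|f\|_M<\infty$. For $(f\otimes g)(t,s)=f(t)g(s)$ we have $\|f\otimes g\|_M=\|f\|_M\|g\|_M$.

\begin{proposition}[Denjoy--Carleman]\label{DC}
\begin{enumerate}
\item[(i)] If $M$ is quasi-analytic, a function of class $M$ that vanishes on an interval of positive length vanishes identically.
\item[(ii)] If $M$ is not quasi-analytic, then for each $\delta>0$ there is a smooth probability density $u$ on $\R$, supported in $[0,\delta]$, with $\sup_n\|u^{(n)}\|_\infty/M_n<\infty$.
\end{enumerate}
\end{proposition}

\bproof Part (i) is contained in \cite[Theorem 1.3.8]{H}. In (ii), the sequence $s_n=M_{n-1}/M_n$ is nonincreasing and summable. Choose $l_0\ge l_1\ge\dots>0$ with $\sum l_n\le\delta$ and $l_n/s_n\to\infty$. For instance, let $l_n$ be a small multiple of $\sum_j\min(s_n,\epsilon_j)$, where $\epsilon_j\downarrow0$ fast enough, and let $l_0=l_1$. By \cite[Theorem 1.3.5]{H}, the infinite convolution $u$ of the uniform densities on the intervals $[0,l_n]$ is smooth, and
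\[
|u^{(n)}|\le\frac{2^n}{l_0\cdots l_n}=\frac{M_n}{l_0}\prod_{j=1}^n\frac{2s_j}{l_j}\le CM_n .
\]
\fproof

In case (ii), the convolution of $u$ with an integrable function belongs to $\mathcal E$. Cut-off functions and smooth approximations can therefore be chosen in $\mathcal E$.

\section{Universal kernels}

Let $T\ge1$. We always assume that $\phi$ is continuous, that $\sigma,\gamma\in C^1([0,T]^2)$, that $\gamma(t,t)>0$ for all $t$, and that all three are deterministic. The set $\K$ of admissible controls consists of the $\mathbb F$-adapted, nondecreasing, left-continuous processes with $\xi(0)=0$ and $\E[\xi(T)^2]<\infty$. We identify indistinguishable controls, and we regard $\xi$ as the random measure on $[0,T)$ with $\xi([0,t))=\xi(t)$. We write $\langle f,\xi\rangle=\int f\,d\xi$ and $\Delta\xi(t)=\xi(\{t\})$.

In \eqref{perf} a jump is paid at the price that prevails before it. Paying it at the average of the prices before and after gives the functional
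\begin{equation}\label{avg}
J^\circ(\xi)=J(\xi)+\tfrac12\E\Big[\sum_{t<T}\gamma(t,t)\Delta\xi(t)^2\Big].
\end{equation}
We treat both.

\begin{definition}
A \emph{target} is a pair $(A,N)$ of processes on $[0,1]$, where $A$ is adapted, nondecreasing and left-continuous with $A(0)=0$ and $\E[A(1)^2]<\infty$, and $N$ is a square integrable martingale.

The kernels $(\sigma,\gamma)$ are \emph{universal} if for every continuous $A$ of this kind there is a curve $\phi$ such that $J$ has exactly one maximiser in $\K$, and this maximiser equals $A$ on $[0,1]$.
\end{definition}

\subsection{The performance functional and the adjoint equation}

For our model the adjoint equation of \cite[Section 3.1]{ALOY} is
\[
p(t)=-X(T)-\int_{[t,T)}d\xi(s)-\int_t^Tq(t,s)dB(s).
\]
Its solution is
\begin{equation}\label{adj}
p(t)=\xi(t)+\E[-X(T)-\xi(T)\,|\,\F_t],
\end{equation}
and $q(t,s)=q(s)$ is the integrand of the martingale $p-\xi$. In particular, $(\xi,p-\xi)$ restricted to $[0,1]$ is always a target.

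Put $k(s)=\gamma(T,s)$, and define
\begin{align}
\psi(t)&=k(t)\phi(T)-\phi(t),\qquad \lambda(t,s)=k(t)\sigma(T,s)-\sigma(t,s),\label{psi}\\
K(t,s)&=k(t)k(s)-\gamma(t\vee s,t\wedge s),\label{K}\\
G(t)&=\psi(t)+\int_0^t\lambda(t,s)dB(s).\nonumber
\end{align}
We define Wiener integrals of $C^1$ functions pathwise, by integration by parts. Thus $G$ is continuous and $\sup_t|G(t)|\in L^2(P)$. For a finite signed measure $\nu$ we write
\[
K\nu(t)=\int K(t,s)d\nu(s),\qquad Q(\nu)=\langle K\nu,\nu\rangle.
\]
We will use the standard identity
\begin{equation}\label{opt}
\E[m(T)\langle f,\xi\rangle]=\E[\langle mf,\xi\rangle],
\end{equation}
valid for $\xi\in\K$, a continuous square integrable martingale $m$ and a bounded Borel function $f$.

\begin{lemma}\label{red}
\begin{enumerate}
\item[(i)] For all $\xi\in\K$,
\begin{equation}\label{quad}
J^\circ(\xi)=J(0)+\E\big[\langle G,\xi\rangle-\tfrac12Q(\xi)\big].
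\end{equation}
\item[(ii)] We have $\sup_\K J=\sup_\K J^\circ$, and the maximisers of $J$ are exactly the continuous maximisers of $J^\circ$.
\end{enumerate}
\end{lemma}

\bproof (i) Let $X^0$ be the state for $\xi=0$. Then
\[
-\langle X,\xi\rangle+\tfrac12\sum_t\gamma(t,t)\Delta\xi(t)^2
=-\langle X^0,\xi\rangle+\tfrac12\iint\gamma(t\vee s,t\wedge s)d\xi(s)d\xi(t),
\]
and $X(T)=X^0(T)-\langle k,\xi\rangle$. Expand $X(T)^2$ and apply \eqref{opt} with $m(t)=\E[X^0(T)|\F_t]$.

(ii) For $0<\delta<1$, let $\xi^\delta$ be obtained from $\xi$ by spreading the mass at each $s$ uniformly over $[s,s+\delta(T-s)]$. This control is admissible and continuous. It has the same total mass as $\xi$ and converges weakly to $\xi$ as $\delta\to0$. By \eqref{quad} and dominated convergence, $J(\xi^\delta)=J^\circ(\xi^\delta)\to J^\circ(\xi)$. Since $J\le J^\circ$, with equality exactly for continuous controls, both claims follow. \fproof

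Given $\xi\in\K$, put $V=G-K\xi$. By \eqref{quad},
\begin{equation}\label{exp}
J^\circ(\xi+\nu)-J^\circ(\xi)=\E\big[\langle V,\nu\rangle-\tfrac12Q(\nu)\big]\qquad\text{whenever }\xi+\nu\in\K.
\end{equation}
As $\K$ is convex, a maximiser $\xi$ of $J^\circ$ satisfies
\begin{equation}\label{foc}
\E[\langle V,\eta-\xi\rangle]\le0\qquad\text{for all }\eta\in\K.
\end{equation}

\begin{remark}\label{vi}\rm
The coefficient of $d\xi(t)$ in the Hamiltonian of \cite{ALOY} is
\[
\overline{\mathcal H}(t)=-X(t)-\gamma(t,t)p(t)-\int_t^Tp(s)\tfrac{\partial\gamma}{\partial s}(s,t)ds .
\]
Integration by parts gives $\E[\overline{\mathcal H}(t)|\F_t]=\E[V(t)|\F_t]$. So \eqref{foc} is the integrated form of the two variational inequalities in the necessary maximum principle of that paper.
\end{remark}

\subsection{A sufficient condition for universality}

\begin{theorem}[Universality]\label{suff}
Suppose that $T>1$ and that $M$ is not quasi-analytic, and let $0<\varepsilon<1$. There are kernels with $\|\sigma-1\|_M\le\varepsilon$ and $\|\gamma-1\|_M\le\varepsilon$ that have the following property. For every target $(A,N)$ there is a deterministic curve $\phi$ with $\|\phi\|_M\le\varepsilon$ such that:
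\begin{enumerate}
\item[(i)] $J^\circ$ has a unique maximiser $\widehat\xi$ in $\K$;
\item[(ii)] this control and its adjoint satisfy $\widehat\xi=A$ and $\widehat p=A+N$ on $[0,1]$;
\item[(iii)] if $A$ is continuous, then $\widehat\xi$ is also the unique maximiser of $J$.
\end{enumerate}
\end{theorem}

The idea is that the harvest after time $1$ must certify that the earlier harvest was the right function of the noise. We first show that countably many equations can be imposed on the optimal control, in such a way that their constant terms enter only through $\phi$.

\begin{lemma}\label{pen}
Let $0<\varepsilon<1$, and let $k\in\mathcal E$ satisfy $k(T)=1$ and $\|k-1\|_M\le\varepsilon/6$. For $j\ge1$ let $C_j>0$ and $\rho_j,\theta_j,\alpha_j,\beta_j\in\mathcal E$, where $\alpha_j,\beta_j\ge0$ and $\rho_j,\alpha_j,\beta_j$ vanish at $T$. Then there are weights $w_j>0$ and kernels with
\[
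\|\sigma-1\|_M\le\varepsilon,\quad\|\gamma-1\|_M\le\varepsilon,\quad\sigma(T,\cdot)=1,\quad\gamma(T,\cdot)=k,
\]
such that the following holds. For any numbers $c_j\in[-C_j,C_j]$ there is $\phi$, with $\|\phi\|_M\le\varepsilon$ and $\phi(T)=0$, for which $J^\circ(\xi)=\mathrm{const}-\E[\Pi(\xi)]$ on $\K$, where
\[
\Pi(\xi)=\sum_jw_j\Big\{\tfrac12\Big(\langle\rho_j,\xi\rangle-c_j-\int_0^T\theta_jdB\Big)^2+\langle\alpha_j,\xi\rangle\langle\beta_j,\xi\rangle\Big\}.
\]
\end{lemma}

\bproof Take
\[
w_j=\varepsilon2^{-j-1}\big(1+C_j+\|\rho_j\|_M+\|\theta_j\|_M+\|\alpha_j\|_M+\|\beta_j\|_M\big)^{-2},
\]
and put
\[
K=\sum_jw_j(\rho_j\otimes\rho_j+\alpha_j\otimes\beta_j+\beta_j\otimes\alpha_j),\quad
\lambda=\sum_jw_j\,\rho_j\otimes\theta_j,\quad\psi=\sum_jw_jc_j\rho_j .
\]
Each series converges absolutely in $\|\cdot\|_M$, has norm at most $\varepsilon/2$, and vanishes at $t=T$. Define
\[
\gamma=k\otimes k-K,\qquad\sigma=k\otimes1-\lambda,\qquad\phi=-\psi.
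\]
These have the stated norms and terminal values, and only $\phi$ depends on the $c_j$. Since $K$ is symmetric, \eqref{psi} and \eqref{K} hold. By \eqref{opt},
\[
\E[\langle G,\xi\rangle]=\sum_jw_j\E\Big[\Big(c_j+\int_0^T\theta_jdB\Big)\langle\rho_j,\xi\rangle\Big].
\]
Insert this in \eqref{quad} and complete the squares. All the series converge absolutely in $L^1(P)$, because $\xi(T)\in L^2(P)$. \fproof

Every term of $\Pi$ is nonnegative. Hence, if some admissible control satisfies the equations
\begin{equation}\label{eqs}
\langle\rho_j,\xi\rangle=c_j+\int_0^T\theta_jdB,\qquad\langle\alpha_j,\xi\rangle\langle\beta_j,\xi\rangle=0\qquad(j\ge1)
\end{equation}
almost surely, then the maximisers of $J^\circ$ are exactly the admissible controls that do so.

\bigskip\noindent Proof of Theorem \ref{suff}.\quad Steps 1 and 2 do not involve the target. We write $\unif_I$ for the uniform probability measure on an interval $I$. All intervals chosen below are closed and have positive length.

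\medskip\noindent\emph{Step 1: time windows and coordinates.} Fix $S\in(1,T)$ and three disjoint intervals $L_+,L_-,L_0$ in $(1,S)$. Fix disjoint intervals $I_1<I_2<\cdots$ in $(S,T)$ that converge to $T$. By Proposition \ref{DC}(ii) we can choose the following elements of $\mathcal E$.
\begin{itemize}
\item A function $k$ with $\|k-1\|_M\le\varepsilon/6$ that equals $1$ on $[0,1]\cup L_0\cup[S,T]$ and equals $1\pm\delta$ on $L_\pm$, for some $\delta>0$.
\item Functions $e_1,e_2,\dots$ supported in $[0,1]$ that span a dense subspace of $L^2[0,1]$. We take $e_1$ supported in $[0,\frac12]$, with $L^2$ norm $1$.
\item Functions $\pi_1,\pi_2,\ldots\ge0$ that vanish on $[\min I_1,T]$ and whose restrictions span a dense subspace of $C[0,S]$. We take $\pi_1=1$ on $[0,S]$.
\item Functions $\chi_n\ge0$ with compact support in $(S,T)$, equal to $1$ on $I_n$ and to $0$ on $I_m$ for $m\ne n$.
\item A countable family $\mathcal D$ of nonnegative functions with compact support in $(S,T)$, such that each nonnegative $f\in C_c(S,T)$ is a uniform limit of members of $\mathcal D$ supported in one compact subset of $(S,T)$.
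\end{itemize}
Put
\[
\zeta=\Big(\int_0^1e_jdB\Big)_{j\ge1},\qquad y(\xi)=\big(\langle\pi_j,\xi\rangle\big)_{j\ge1}.
\]
The sequence $\zeta$ generates $\F_1$ up to null sets.

\medskip\noindent\emph{Step 2: the equations.} We first impose
\begin{equation}\label{shape}
\langle f,\xi\rangle=\sum_n\langle f,\unif_{I_n}\rangle\langle\chi_n,\xi\rangle,\qquad f\in\mathcal D.
\end{equation}
Each sum is finite. These equations say that the restriction of $\xi$ to $(S,T)$ has the form $\sum_nt_n\unif_{I_n}$, and then $t_n=\langle\chi_n,\xi\rangle$. In that case $y(\xi)$ depends only on the restriction of $\xi$ to $[0,S]$, and determines it.

Call a set $U=\{\ell_1>0,\dots,\ell_d>0\}\subset\R^\N\times\R^\N$ a \emph{box} if each $\ell_m$ is plus or minus the difference between one coordinate and a rational number. The boxes form a countable base of the product topology. Fix one such description of each box, and put
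\[
\Lambda_U=\max(1,|\ell_1|,\dots,|\ell_d|).
\]
There is a constant $C_U$ such that
\begin{equation}\label{CU}
\|\Lambda_U(\zeta,y(\eta))\|_{L^2(P)}\le C_U\big(1+\|\eta([0,S])\|_{L^2(P)}\big)
\end{equation}
for every finite random measure $\eta$ on $[0,S]$.

Allocate $2d+1$ of the intervals $I_n$ to the box $U$, in such a way that every $I_n$ is allocated to exactly one box. If $I_n$ is allocated to $U$, attach to it the nonnegative variable $2^nC_U\langle\chi_n,\xi\rangle$. Call the variables of $U$ $a_0,a_1,\dots,a_d,b_1,\dots,b_d$, and put
\[
z_0=1,\qquad z_m=1-a_1-\dots-a_m.
\]
For a parameter $c_U\in\{0,1\}$ we impose
\begin{align}
a_m-b_m&=z_{m-1}-\ell_m(\zeta,y(\xi)),\qquad a_mb_m=0\qquad(1\le m\le d),\label{min}\\
z_d+a_0&=c_U.\label{switch}
\end{align}
Equations \eqref{min} are equivalent to $a_m=(z_{m-1}-\ell_m)^+$ and $b_m=(z_{m-1}-\ell_m)^-$. They give $z_m=\min(z_{m-1},\ell_m)$, so $z_d=\min(1,\ell_1,\dots,\ell_d)$. Therefore:

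\begin{quote}
$(*)$ For given $(\zeta,y)$, the system \eqref{min}--\eqref{switch} has a nonnegative solution if and only if $c_U=1$ or $(\zeta,y)\notin U$. The solution is unique, and its components are at most $2\Lambda_U(\zeta,y)$.
\end{quote}

Taken over all $f$ and $U$, equations \eqref{shape}, \eqref{min} and \eqref{switch} form a countable system of the type \eqref{eqs}. The parameters $c_U$ occur only in the constant terms. Lemma \ref{pen} now gives the kernels $\sigma,\gamma$, and a curve $\phi$ for each choice of the $c_U$.

\medskip\noindent\emph{Step 3: the target as a closed set.} Let $(A,N)$ be a target. Put $\Theta=N(1)+B(1)$ and
\[
\eta_0=dA+\delta^{-1}\Theta^+\unif_{L_+}+\delta^{-1}\Theta^-\unif_{L_-},
\]
where $dA$ is a measure on $[0,1)$. Since $\eta_0$ is $\F_1$-measurable, $y(\eta_0)=\Phi(\zeta)$ a.s. for a Borel map $\Phi:\R^\N\to[0,\infty)^\N$.

The graph of $\Phi$ need not be closed, and we use the window $L_0$ to repair this. By Lusin's theorem there are disjoint compact sets $E_1,E_2,\ldots\subset\R^\N$ such that $\Phi$ is continuous on each of them and $\zeta\in\bigcup_nE_n$ a.s. Choose positive numbers $R_n\to\infty$ with $\sum_nR_n^2P(\zeta\in E_n)<\infty$, and define
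\begin{align*}
\eta&=\eta_0+\sum_nR_n\mathbf 1_{\{\zeta\in E_n\}}\unif_{L_0},\\
\Gamma&=\bigcup_n\big\{\big(x,\Phi(x)+R_ny(\unif_{L_0})\big):x\in E_n\big\}.
\end{align*}
The $n$-th set in the union is compact, and the coordinate $y_1$ is at least $R_n$ on it. So the union is locally finite, and $\Gamma$ is closed. Almost surely, $y(\eta)$ is the only point $y$ with $(\zeta,y)\in\Gamma$. Moreover, $\eta([0,S])\in L^2(P)$.

Set $c_U=0$ if $U\cap\Gamma=\emptyset$, and $c_U=1$ otherwise. This determines $\phi$. Since $\Gamma$ is closed, a point lies in $\Gamma$ if and only if it lies in no box with $c_U=0$.

\medskip\noindent\emph{Step 4: the optimal control.} Let $\widehat\xi$ equal $\eta$ on $[0,S]$ and $\sum_nt_n\unif_{I_n}$ on $(S,T)$, where the masses $t_n$ are given by $(*)$ with $y=y(\eta)$. By \eqref{CU},
\[
\|t_n\|_{L^2(P)}\le2^{1-n}\big(1+\|\eta([0,S])\|_{L^2(P)}\big),
\]
so $\widehat\xi(T)\in L^2(P)$. The process $\widehat\xi$ equals $A$ on $[0,1]$ and is $\F_1$-measurable, so it is adapted. It satisfies all the equations and hence maximises $J^\circ$.

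Any other maximiser $\xi$ also satisfies the equations. By $(*)$ we have $(\zeta,y(\xi))\in\Gamma$, so $y(\xi)=y(\eta)$. Together with \eqref{shape}, this gives $\xi=\eta$ on $[0,S]$. The uniqueness in $(*)$ then gives $\xi=\widehat\xi$. This proves (i).

We have $X(T)=B(T)-\langle k,\widehat\xi\rangle$. By the choice of $k$,
\[
-X(T)-\widehat\xi(T)=-B(T)+\langle k-1,\widehat\xi\rangle=-B(T)+B(1)+N(1).
\]
Now \eqref{adj} gives (ii). If $A$ is continuous, so is $\widehat\xi$, and (iii) follows from Lemma \ref{red}(ii). \fproof

\begin{remark}\rm
The price in \cite[Problem 4.1]{ALOY} is $+X(t)$. With $K,\lambda,\psi$ as constructed above, let
\[
X(t)=\psi(t)+\int_0^t\lambda(t,s)dB(s)-\int_{[0,t)}K(t,s)d\xi(s).
\]
Then $\int\frac12(X(t)+X(t+))d\xi(t)=\langle G,\xi\rangle-\frac12Q(\xi)$. So the same $\widehat\xi$ is uniquely optimal for the price $+X(t)$ with no terminal reward, provided that jumps are paid at their average price. In this version the harvesting kernel $K$ need not be positive.
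\end{remark}

\subsection{A necessary condition for universality}

One simple strategy shows that both hypotheses of Theorem \ref{suff} are needed, even if the kernels are allowed to depend on the target. The strategy harvests at unit rate, and doubles the rate at a random time that is known in advance:
\[
A^*(t)=t+(t-\tau)^+,\qquad\tau=1-\tfrac13\exp\big(-B(\tfrac13)^2\big).
\]
The time $\tau$ lies in $[\frac23,1)$ and has a positive continuous density $f_\tau$ on $(\frac23,1)$.

\begin{theorem}[Obstruction to universality]\label{nec}
Let $\phi$ be any continuous curve. Suppose that either
\begin{enumerate}
\item[(a)] $T=1$, or
\item[(b)] $\sigma$ and $\gamma$ are of class $M$, where $M$ is quasi-analytic.
\end{enumerate}
If a maximiser of $J^\circ$ equals $A^*$ on $[0,1]$, then there is a second maximiser that differs from it on $[0,1]$ with positive probability. The same is true for $J$.
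\end{theorem}

\bproof Let $\xi$ be such a maximiser of $J^\circ$, and let $V=G-K\xi$. In Steps 1 and 2 we prove:
\begin{align}
&Q(\nu)\ge0\text{ for every finite signed measure $\nu$ on $[0,T]$;}\label{P1}\\
&\E[V(t)|\F_{1/3}]=\E[V(t)]\text{ for all }t\in[\tfrac13,T].\label{P2}
\end{align}

\noindent\emph{Step 1: the interval $[0,1]$.} There we have $d\xi\ge dt$. So for every bounded progressive process $v$ supported in $[0,1]$, the control $\xi\pm\epsilon\int_0^\cdot v\,dt$ is admissible for small $\epsilon$. By \eqref{exp},
\[
\E\Big[\int_0^1Vv\,dt\Big]=0,\qquad\E[Q(v\,dt)]\ge0.
\]
Since $K$ and $V$ are continuous, $Q$ is nonnegative on signed measures on $[0,1]$, and
\begin{equation}\label{zero}
\E[ZV(t)]=0\quad\text{for }t\in[\tfrac13,1]\text{ and all bounded $\F_{1/3}$-measurable }Z.
\end{equation}
In case (a) this proves \eqref{P1} and \eqref{P2}.

\medskip\noindent\emph{Step 2: continuation in case (b).} We first show that $D(t,s)=\gamma(t,s)-\gamma(s,t)$ vanishes. Let $m\in C_c^\infty(\frac23,1)$ and $Z=m'(\tau)/f_\tau(\tau)$. This variable is bounded, has mean zero and is invariant under $B\mapsto-B$. Hence $\E[ZG(t)]=0$ for all $t$. On $[0,1)$, the signed measure $\mu=\E[Z\xi]$ has density $\E[Z\mathbf 1_{\{\tau\le s\}}]=m(s)$. Since
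\[
K(t,s)=k(t)k(s)-\gamma(s,t)-\mathbf 1_{\{s<t\}}D(t,s),
\]
equation \eqref{zero} becomes
\[
\int\big(k(t)k(s)-\gamma(s,t)\big)d\mu(s)=\int_0^tD(t,s)m(s)ds,\qquad t\in[\tfrac13,1].
\]
The left side is of class $M$, and the right side vanishes on $[\frac13,\frac23]$. By Proposition \ref{DC}(i), both sides vanish on $[\frac13,1]$. As $m$ is arbitrary, $D(t,s)=0$ for $\frac23<s<t<1$. Applying Proposition \ref{DC}(i) in each variable gives $D\equiv0$.

Thus $K=k\otimes k-\gamma$ is a symmetric kernel of class $M$. Step 1 and Theorem \ref{psd} in the Appendix now give \eqref{P1}.

Next let $Z$ be any bounded $\F_{1/3}$-measurable variable with mean zero, and again put $\mu=\E[Z\xi]$. For $t\ge\frac13$,
\[
\E[ZV(t)]=\E\Big[Z\int_0^{1/3}\lambda(t,s)dB(s)\Big]-K\mu(t).
\]
The curve $\phi$ has dropped out, and the right side is of class $M$. It vanishes on $[\frac13,1]$ by \eqref{zero}, and hence on $[\frac13,T]$. This proves \eqref{P2}.

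\medskip\noindent\emph{Step 3: shifting the early noise.} Split the Brownian path into its restriction $x$ to $[0,\frac13]$ and its increments after time $\frac13$. For fixed $x$, write $\xi_x$ and $V_x$ for $\xi$ and $V$ as functions of these increments, and $\E'$ for the expectation over the increments. For almost every $x$:
\begin{itemize}
\item $\xi_x(T)$ and $\sup_t|V_x(t)|$ are square integrable under $\E'$;
\item $\xi_x(t)=t$ for $t\le\frac23$;
\item $\E'[V_x(t)]=\E[V(t)]$ for all $t\in[\frac13,T]$, by \eqref{P2} and continuity.
\end{itemize}
Let $h(t)=3t$ on $[0,\frac13]$. By the Cameron--Martin theorem, a property that holds at almost every $x$ also holds at $x\pm h$ for almost every $x$. Put
\[
\nu_\pm=\xi_{x\pm h}-\xi_x,\qquad\bar\nu_\pm=\E'[\nu_\pm].
\]
These signed measures are carried by $[\frac23,T)$.

Let $E$ be a measurable set of paths $x$ on which $\E'[\xi_{x\pm h}(T)^2]$ is bounded. Then $\xi+\mathbf 1_E\nu_\pm$ is admissible. So \eqref{foc} gives $\E'[\langle V_x,\nu_\pm\rangle]\le0$ for almost every $x$. Applying this also at $x\pm h$, with the opposite shift, we obtain
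\begin{equation}\label{two}
\E'[\langle V_x,\nu_\pm\rangle]\le0\le\E'[\langle V_{x\pm h},\nu_\pm\rangle].
\end{equation}
On $[\frac13,T]$ we have
\[
V_{x\pm h}-V_x=\pm\kappa-K\nu_\pm,\qquad\text{where }\kappa(t)=3\int_0^{1/3}\lambda(t,s)ds.
\]
The left side has $\E'$-mean zero, so $K\bar\nu_\pm=\pm\kappa$ on $[\frac13,T]$. The right member of \eqref{two} minus the left member is therefore
\[
Q(\bar\nu_\pm)-\E'[Q(\nu_\pm)]=-\E'[Q(\nu_\pm-\bar\nu_\pm)],
\]
which is at most $0$ by \eqref{P1}. Hence both members of \eqref{two} vanish, and $Q(\nu_\pm-\bar\nu_\pm)=0$ a.s. The Cauchy--Schwarz inequality for $Q$ gives $K\nu_\pm=K\bar\nu_\pm$, so $K(\nu_++\nu_-)=0$ on $[\frac13,T]$. We have shown that, for almost every $x$,
\begin{equation}\label{flat}
\E'[\langle V_x,\nu_++\nu_-\rangle]=0,\qquad Q(\nu_++\nu_-)=0\quad\text{a.s.}
\end{equation}

\medskip\noindent\emph{Step 4: the second maximiser.} Choose a set $E$ of positive probability on which both $\E'[\xi_{x+h}(T)^2]$ and $\E'[\xi_{x-h}(T)^2]$ are bounded. The control
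\[
\widetilde\xi=\xi+\tfrac12\mathbf 1_E(\nu_++\nu_-)
\]
is admissible, and $J^\circ(\widetilde\xi)=J^\circ(\xi)$ by \eqref{exp} and \eqref{flat}. On $E$ it harvests at rate $\frac32$ between the two times $1-\frac13\exp(-(B(\frac13)\pm1)^2)$, which are a.s. distinct. Since $A^*$ uses only the rates $1$ and $2$, the two controls differ on $[0,1]$.

Finally, if $\xi$ maximises $J$, it is a continuous maximiser of $J^\circ$ by Lemma \ref{red}(ii). Then $\widetilde\xi$ is continuous too, and so it maximises $J$. \fproof

Theorems \ref{suff} and \ref{nec} together give the exact threshold.

\begin{corollary}
Let $T\ge1$. Universal kernels of class $M$ exist if and only if
\[
T>1\qquad\text{and}\qquad\sum_{n\ge1}\frac{M_{n-1}}{M_n}<\infty.
\]
\end{corollary}

In particular, constant kernels and finite sums of exponentials are never universal.

\section{Application to the maximum principle}

In this section $\sigma,\gamma$ are the kernels constructed in the proof of Theorem \ref{suff}, and optimality refers to $J$.

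\subsection{Adjoint processes and harvesting times}

\begin{theorem}\label{range}
Let $\phi$ range over the smooth deterministic curves for which there is a unique optimal control. Then the restrictions of $(\widehat\xi,\widehat p)$ to $[0,1]$ are exactly the pairs $(A,A+N)$, where $(A,N)$ is a target and $A$ is continuous. In particular:
\begin{enumerate}
\item[(i)] $\widehat p(1)$ ranges over all of $L^2(\F_1)$, and $\widehat q$ ranges over all adapted elements of $L^2([0,1]\times\Omega)$.
\item[(ii)] For each $d\in[0,1]$ there is $\phi$ such that the support of $\widehat\xi|_{[0,1]}$ is nonempty and has Hausdorff dimension $d$, while $\int_0^1\mathbf 1_{\{X(t)=\beta(t)\}}d\widehat\xi(t)=0$ a.s. for every deterministic Borel curve $\beta$.
\end{enumerate}
\end{theorem}

\bproof One inclusion is Theorem \ref{suff}. The other follows from \eqref{adj} and Lemma \ref{red}(ii). For (i), take $A=0$ and let $N$ vary. For (ii), let $dA$ be a deterministic atomless probability measure whose support has dimension $d$. For $0<t\le1$ the variable $X(t)$ is then Gaussian with positive variance, and Fubini's theorem gives the claim. \fproof

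By (i), no proper subspace of $L^2(\F_1)$ contains $\widehat p(1)$ for all smooth deterministic data. In this sense the full domain of the Hida--Malliavin derivative in \cite{ALOY} is used. By (ii), an optimal control can be singular and continuous without being the local time of $X$ at any deterministic curve.

\subsection{Examples in which maximising sequences converge}

Theorem \ref{suff} gives uniqueness, but it does not say that nearly optimal controls are close to $\widehat\xi$. We now prove this for targets that depend continuously on the sequence $\zeta$. Such targets already rule out any degree of Malliavin smoothness.

Call the problem \emph{stable} if it has a unique optimal control $\widehat\xi$ and every maximising sequence converges to $\widehat\xi$ in probability, uniformly on compact subsets of $[0,T)$.

\begin{theorem}\label{stab}
Let $(A,N)$ be a target such that $(A,N(1)+B(1))=\Psi(\zeta)$ for a continuous map $\Psi:\R^\N\to C[0,1]\times\R$. Then the curve $\phi$ in Theorem \ref{suff} can be chosen so that the problem is stable.
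\end{theorem}

\bproof Integration by parts shows that the map $\Phi$ in Step 3 of the proof of Theorem \ref{suff} can be taken continuous, with values in $\R^\N$. Its graph is closed. We take this graph as $\Gamma$ and put $\eta=\eta_0$. The rest of that proof is unchanged.

Let $(\xi_n)$ be a maximising sequence. By Lemma \ref{red}(ii) it is also maximising for $J^\circ$, so $\E[\Pi(\xi_n)]\to0$. By the usual subsequence argument, it is enough to prove convergence at a fixed $\omega$ at which $\Pi(\xi_n)\to0$. At such an $\omega$, each of the equations \eqref{shape}, \eqref{min} and \eqref{switch} holds up to $o(1)$. Since $\min(a_m,b_m)\le\sqrt{a_mb_m}\to0$, we get, for every box,
\begin{equation}\label{approx}
a_m=(z_{m-1}-\ell_m)^++o(1),\qquad z_d=\min(1,\ell_1,\dots,\ell_d)+o(1).
\end{equation}

Suppose that $\limsup_ny_j(\xi_n)>r>\Phi_j(\zeta)$ for some $j$ and some rational $r$. By continuity, $\Phi_j<r$ on a neighbourhood $O$ of $\zeta$ given by finitely many strict rational bounds on coordinates. The box $U=O\times\{y_j>r\}$ misses $\Gamma$, so $c_U=0$. Along a subsequence, all its functions $\ell_m$ are bounded below by a positive constant at $(\zeta,y(\xi_n))$. By \eqref{approx} the same is eventually true of $z_d$, which contradicts $z_d+a_0=o(1)$. The lower limit is treated in the same way.

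Thus $y(\xi_n)\to y(\widehat\xi)$. By \eqref{approx} and the approximate equations, the variables of every box converge to their values for $\widehat\xi$. By \eqref{shape}, so does $\langle f,\xi_n\rangle$ for each $f\in\mathcal D$. Using $\pi_1$ and $\mathcal D$, we see that the measures $\xi_n$ are bounded on compact subsets of $[0,T)$. Every vague limit point agrees with $\widehat\xi$ on $\mathcal D$ and on all the $\pi_j$, so it equals $\widehat\xi$. As $\widehat\xi$ is continuous, the convergence is locally uniform. \fproof

Let $\mathsf P_n$ be the projection onto the $n$-th Wiener chaos.

\begin{corollary}
For any positive numbers $r_n\to\infty$ there is a curve $\phi$ with $\|\phi\|_M\le\varepsilon$ such that the problem is stable and
\[
\sum_nr_n\|\mathsf P_n\widehat\xi(t)\|_{L^2(P)}^2=\sum_nr_n\|\mathsf P_n\widehat p(t)\|_{L^2(P)}^2=\infty\qquad\text{for all }t\in(\tfrac12,1].
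\]
For $r_n=\log(n+2)$, these variables lie in no Malliavin--Sobolev space $\mathbb D_{s,2}$ with $s>0$.
\end{corollary}

\bproof For $F\in C_b(\R)$ let $\Sigma(F)=\sum_nr_n\|\mathsf P_nF(\zeta_1)\|^2_{L^2(P)}$. For $F_j(x)=\sin(jx)$, each Hermite coefficient tends to $0$ as $j\to\infty$, while $\E[F_j(\zeta_1)^2]\to\frac12$. Hence $\Sigma(F_j)\to\infty$. By the uniform boundedness principle, $\Sigma(F)=\infty$ for some $F\in C_b(\R)$. After adding a constant, we may assume that $F\ge0$. Since $\zeta_1$ is $\F_{1/2}$-measurable, Theorem \ref{stab} applies to $A(t)=F(\zeta_1)(t-\frac12)^+$ and $N=-B$. \fproof

\section{Appendix}

It is well known that positive semidefiniteness of an analytic kernel extends along the diagonal. The proof of Theorem \ref{nec} uses the following quasi-analytic version.

\begin{theorem}\label{psd}
Let $M$ be quasi-analytic, and let $K$ be a symmetric kernel of class $M$ on $[0,T]^2$. If $Q(\nu)=\iint K\,d\nu\,d\nu$ is nonnegative for all finite signed measures on $[0,1]$, then it is nonnegative for all finite signed measures on $[0,T]$.
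\end{theorem}

\bproof Let $|\partial_t^m\partial_s^nK|\le Cr^{m+n}M_mM_n$. Let $\mathsf H$ be the Hilbert space of all $f\in C^\infty[0,T]$ with
\[
\|f\|_{\mathsf H}^2=\sum_{n\ge0}\frac{\|f^{(n)}\|^2_{L^2[0,T]}}{(2r)^{2n}M_n^2}<\infty.
\]
Since $M_1M_n\le M_{n+1}$, the Sobolev inequality gives
\[
\|f^{(n)}\|_\infty\le C_1\big(\|f^{(n)}\|_{L^2}+\|f^{(n+1)}\|_{L^2}\big)\le C_2(2r)^nM_{n+1}\|f\|_{\mathsf H}.
\]
So finite signed measures define elements of the dual space $\mathsf H^*$. Also, every $f\in\mathsf H$ is of class $(M_{n+1}/M_1)_{n\ge0}$, and this sequence is quasi-analytic. By Proposition \ref{DC}(i), no nonzero $f\in\mathsf H$ vanishes on $[0,1]$. Hence the Dirac measures at points of $[0,1]$ span a norm dense subspace of $\mathsf H^*$.

The bound on $K$ gives $\|\partial_t^mK(t,\cdot)\|_{\mathsf H}\le C_3r^mM_m$ for all $t$ and $m$. For a finite signed measure $\nu$ it follows that
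\[
|(K\nu)^{(m)}|\le C_3r^mM_m\|\nu\|_{\mathsf H^*},\qquad\text{and so}\qquad\|K\nu\|_{\mathsf H}\le C_4\|\nu\|_{\mathsf H^*}.
\]
Therefore $|\langle K\nu,\nu'\rangle|\le C_4\|\nu\|_{\mathsf H^*}\|\nu'\|_{\mathsf H^*}$, and $Q$ is continuous for the norm of $\mathsf H^*$. It is nonnegative on a dense set of measures, and hence on all of them. \fproof

\end{document}
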